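\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amssymb,amsmath,bbold}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbb{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{A stochastic control proof of the effective action for Bayesian
one-hidden-layer networks, and its limits of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pacelli \emph{et al.} derived a scalar effective action for Bayesian
one-hidden-layer networks whose width $N$ is proportional to the number $P$ of
examples, and conjectured that it is exact. The conjecture cannot be proved at
full strength, because it is false. We prove a corrected statement by a short
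argument: one application of It\^o's formula expresses the free energy at fixed
readout weights as its Gaussian value, minus two squares, plus a small remainder.
For zero-mean Lipschitz activations and a class of training sets that includes
isotropic inputs with $P=O(N_0)$, $N_0$ being the input dimension, we obtain
(i) the exactness of the action, at every load and every positive temperature,
once readout weights of order close to $\sqrt N$ are excluded;
(ii) explicit conditions under which it is exact for the unrestricted network;
(iii) a counterexample to the unrestricted statement for every such activation
that is not linear.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian neural network of infinite width, trained on finitely many examples,
is a Gaussian process~\cite{Neal,Lee}. When the number of examples $P$ is
comparable to the width $N$, this description needs a correction. For linear
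networks, Li and Sompolinsky found that the correction is a scalar
renormalisation of the kernel~\cite{LiSompolinsky}, and exact finite-size
formulas have since made this rigorous~\cite{HaninZlokapa,Bassetti}.

The main result of Pacelli \emph{et al.}~\cite{Pacelli} extends this picture to
non-linear networks with one hidden layer (1HL) and a fixed training set. Their
derivation replaces a projection of the activations of one unit by a Gaussian
variable, on the strength of Breuer--Major theorems~\cite{BM,BS}. The replacement
is made inside an exponentially small oscillatory integral, where convergence in
distribution does not control the error, and exactness is stated there as a
conjecture. A later derivation rests on a Wishart ansatz~\cite{EWA}. Gaussian
equivalence has been proved in a different setting, where the labels come from a
matched random teacher and the free energy is averaged over the
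data~\cite{Camilli1,Camilli2}, following a conjecture of Ref.~\cite{Cui}. We know
of no earlier proof of the non-linear effective action for fixed labels.

The work closest to ours is that of Baglioni \emph{et al.}~\cite{TwoFluid}.
Using posterior sampling, a Gaussian closure and the replica method, they found
that at large load a few units \emph{condense}, acquiring readout weights of order
$\sqrt N$, and that the action of Ref.~\cite{Pacelli} describes the sector
without such units. (Outlier units had been seen in mean-field scaling
in Ref.~\cite{vanMeegen}.) This physical picture is theirs, and the Gaussian
treatment of the remaining units is an ansatz in their analysis.

Here we prove that the action is exact in the absence of condensation, and that
condensation does invalidate it for the full network. The proof needs no central
limit theorem, Fourier integral or replica. Its tools are the variational formula
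of Borell and Bou\'e--Dupuis~\cite{Borell,BoueDupuis,HW}, and the idea of Eldan,
Mikulincer and Zhai~\cite{EMZ} of embedding a sum of independent vectors in a
martingale whose covariance rate concentrates. We pair this martingale with a
dual one, as in Bismut's duality for stochastic control~\cite{Bismut}. The dual
martingale has no large coordinates under \emph{any} control. For this reason we
never have to estimate the posterior, and a single identity gives both bounds on
the free energy.

\paragraph*{Problem setting -}
Let $X$ be the $P\times N_0$ matrix with rows
$X_\mu=\mathbf x^\mu/\sqrt{\lambda_0N_0}$, let $C=XX^\top$, and let $y\in\R^P$ be
the labels. We absorb the prior precision $\lambda_1$ of the readout into the
activation, $\sigma\to\sigma/\sqrt{\lambda_1}$, so that all the weights
$w_i\in\R^{N_0}$ and $v_i\in\R$ are independent standard Gaussians. The output on
the training set and the partition function are
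\begin{equation}
f=\frac1{\sqrt N}\sum_{i=1}^N v_i\,\sigma(Xw_i)\in\R^P,\qquad
Z=\E\, e^{-\beta|y-f|^2/2},
\end{equation}
where $\sigma$ acts on each coordinate. With the kernel
$K=\E\,\sigma(Xw_1)\sigma(Xw_1)^\top$, put
\begin{equation}
A(q)=\beta^{-1}\id+qK,\qquad t(q)=A(q)^{-1}y,
\end{equation}
and define the effective action
\begin{equation}
S(q)=I(q)+\mathcal E(q),\qquad I(q)=q-1-\log q,\qquad
\mathcal E(q)=\frac1N\left[\log\det\beta A(q)+y^\top A(q)^{-1}y\right].
\label{eq:action}
\end{equation}
This is the action $S(Q,\bar Q)$ of Ref.~\cite{Pacelli}, with $q=\bar Q$ and with
$Q$ eliminated by its saddle-point equation $\bar Q=1/(1+Q)$. Equivalently, their
formula for $Z$ is the average of $e^{-N\mathcal E(q)/2}$ over $Nq\sim\chi^2_N$.
Their conjecture is that, as $N\to\infty$ with $P/N\to\alpha_1\in(0,\infty)$ and
$0<\beta<\infty$ fixed,
\begin{equation}
\log Z=-\frac N2S_*+o(N),\qquad S_*=\min_{q>0}S(q).
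\label{eq:claim}
\end{equation}

\section{Results}

\subsection{The effective action is exact in the absence of condensed units}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms,
$\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian variable. Our
first hypothesis is the following.
\begin{itemize}
\item[(H1)] The activation is a fixed $\Lambda$-Lipschitz function with
$\E\sigma(g)=0$. The data satisfy $C_{\mu\mu}=1$, $\|C\|\le B$ for a constant
$B$, and $|y|^2=O(N)$.
\end{itemize}
Any common value of $C_{\mu\mu}$ reduces to $1$ by rescaling the argument of
$\sigma$. Under (H1), $S(1)\le\beta(\Tr K+|y|^2)/N$ is bounded. We fix constants
$0<q_-<1<q_+$ such that $I(q_\pm)\ge S(1)+1$ for all $N$. Since $\mathcal E\ge0$,
every minimiser $q_*$ of $S$ lies in $[q_-,q_+]$ and stays away from its
endpoints.

The second hypothesis asks that no single example carry a finite fraction of the
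largest possible norm of $t(q)$, the coefficient vector of kernel regression.
Conditions of this kind are familiar from Gaussian equivalence for random
features~\cite{HuLu}.
\begin{itemize}
\item[(H2)] $M:=\sqrt{\log N}+\max_{0\le q\le q_+}|t(q)|_\infty=o(\sqrt N)$.
\end{itemize}
It involves only the kernel and the labels. The next statement shows that it
holds in two regimes considered in Ref.~\cite{Pacelli}: the Breuer--Major
summability condition for Hermite rank one, and isotropic data with $P=O(N_0)$.

\begin{proposition}\label{prop:data}
Let $\sigma$ be as in (H1).
(a) If $C_{\mu\mu}=1$, $\max_\mu\sum_\nu|C_{\mu\nu}|\le B$ and $|y|_\infty=O(1)$,
then (H1) and (H2) hold.
(b) Let the pairs $(X_\mu,y^\mu)$ be i.i.d., with $X_\mu$ uniform on the unit
sphere and $y^\mu$ of bounded sub-Gaussian norm, and let $P=O(N_0)$. Then, with
probability tending to one, (H1) and (H2) hold with $M=O(\sqrt{\log N})$.
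\end{proposition}

In (b) the label may depend on its input in any way. We can now state the main
theorem. Let $Z^{\le V}$ be the contribution to $Z$ of the weights with
$|v|_\infty\le V$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). For every sequence $V\to\infty$ with $VM=o(\sqrt N)$,
\begin{equation}
\log Z^{\le V}=-\frac N2S_*+o(N).
\end{equation}
Consequently $\log Z\ge-NS_*/2-o(N)$, and Eq.~\eqref{eq:claim} holds if and only
if the posterior probability of $\{|v|_\infty\le V\}$ is $e^{-o(N)}$.
\end{theorem}

There is no restriction on $\alpha_1$, on $\beta$ or on the Hermite rank. For
isotropic data one may take $V=\sqrt N/\log N$, so the excluded readouts are
within a logarithm of the scale $\sqrt N$ at which one unit contributes as much
as the whole layer.

\subsection{Conditions for exactness in the unrestricted network}

A readout $v_i$ costs $v_i^2/2$ under the prior. If it cannot gain that much from
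the likelihood, the cutoff can be removed.

\begin{theorem}\label{thm:full}
Assume (H1) and (H2). Equation~\eqref{eq:claim} holds if, for a constant
$\rho<1$, either
\begin{equation}
\text{(a)}\quad \beta^2\Lambda^2B\,|y|^2\le\rho N,\qquad\text{or}\qquad
\text{(b)}\quad P\le N\ \text{ and }\ \Lambda^2B\,|t(q_*)|^2\le\rho N
\end{equation}
for a minimiser $q_*$ of $S$.
\end{theorem}

For labels of unit mean square, and with $\lambda_1$ restored, (a) reads
$\alpha_1\beta^2\Lambda^2B<\lambda_1$. It therefore covers small load, high
temperature and a strong readout prior. Condition (b) has no explicit factor of
$\beta$ and is checked at the saddle point alone.

\subsection{Breakdown of the effective action at low temperature}

Some condition of this kind is necessary. If the labels are produced by one unit,
the network can fit them by fixing that unit and the readout layer, which is
$N_0+N$ parameters. A Gaussian process with a non-degenerate kernel has to fix
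$P$ coordinates. Each fixed parameter costs $\frac12\log\beta$, as in the usual
dimension count for a marginal likelihood~\cite{Watanabe}.

\begin{theorem}\label{thm:false}
Assume (H1). Suppose that $y=\sigma(Xw_*)$ with $|w_*|^2=O(N)$, and that
$K\succeq\kappa\id$, $|y|^2\ge\kappa P$ and $P-N_0-N\ge\kappa N$ for a constant
$\kappa>0$. There is a constant $c$ such that, for all $\beta\ge1$,
\begin{equation}
\log Z+\frac N2S_*\ge\left(\frac\kappa2\log\beta-c\right)N .
\end{equation}
Thus Eq.~\eqref{eq:claim} fails at every sufficiently large fixed $\beta$. For
every non-linear $\sigma$ as in (H1), these assumptions are met, together with
(H2), by
(a) an explicit training set with bounded labels and
$\max_\mu\sum_\nu|C_{\mu\nu}|=2$, for any $\alpha_1>3$;
(b) i.i.d.\ spherical inputs, with probability tending to one, whenever $N_0/N$
tends to a limit in $(0,\alpha_1-1)$.
\end{theorem}

The theorem applies to the Erf activation used in Ref.~\cite{Pacelli}. The
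examples lie within the intended scope of that work: the network has order $P^2$
weights, it can interpolate the labels exactly, and in (a) the covariance
satisfies the hypotheses of Refs.~\cite{BM,BS}. Theorem~\ref{thm:main} then shows
that condensation is the cause of the failure. In example (b), at large $\beta$,
some readout exceeds $\sqrt N/\log N$ with posterior probability exponentially
close to one.

\section{Discussion}

Under (H1) and (H2), the 1HL effective action is the exact free energy of the
sector without condensed readouts. It always gives a lower bound on $\log Z$ to
leading order, and the bound may or may not be attained. Both cases occur, by
Theorems~\ref{thm:full} and~\ref{thm:false}.

These results fall short of the statement of Ref.~\cite{Pacelli}, necessarily so
in view of Theorem~\ref{thm:false}, and they have further limits. We treat
positive temperature, inputs of equal norm and bounded $\|C\|$. We do not locate
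the transition or compute the free energy of the condensed phase, for which
Ref.~\cite{TwoFluid} gives predictions, and our counterexample needs
$\alpha_1>1$. Finally, the theorems concern the free energy to order $N$. They do
not establish the formula of Ref.~\cite{Pacelli} for the error at a single test
point, nor the action for several hidden layers, which is proposed there as an
approximation.

\section*{Methods}

\subsection{Notation and standard tools}

We write $a\lesssim a'$ if $a\le ca'$, where $c$ depends only on $\sigma$,
$\beta$, $\alpha_1$ and the constants in the hypotheses. For a random variable,
$Y\prec a$ means $(\E|Y|^k)^{1/k}\lesssim a$ for each fixed $k$, with a constant
that may depend on $k$. By H\"older's inequality such bounds can be multiplied.
Besides It\^o calculus, the proofs of Theorems~\ref{thm:main} and~\ref{thm:full}
use three standard facts.

\emph{Variational formula} (Refs.~\cite{Borell,BoueDupuis}; this form is
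Proposition~3.1 of Ref.~\cite{HW}). If $W$ is a standard Brownian motion in
$\R^d$ and both $\Phi(W(1))$ and $e^{\Phi(W(1))}$ are integrable, then
\begin{equation}
\log\E\, e^{\Phi(W(1))}=\sup_b\,\E\left[\Phi\Big(W(1)+\int_0^1b\diff s\Big)
-\frac12\int_0^1|b|^2\diff s\right].
\label{eq:BD}
\end{equation}
The supremum is over \emph{controls}, that is, progressively measurable processes
with $\E\int_0^1|b|^2\diff s<\infty$.

\emph{Gaussian concentration}~\cite{BLM}. A centred $\ell$-Lipschitz function $Y$
of a standard Gaussian vector satisfies $\E Y^2\le\ell^2$ and
$\E e^Y\le e^{\ell^2/2}$.

\emph{Matrix Hoeffding inequality} (Theorem~1.3 of Ref.~\cite{Tropp}). If $Y_i$
are independent centred symmetric $P\times P$ matrices with $\|Y_i\|\le a_i$,
then $\Pr(\|\sum_iY_i\|\ge x)\le2P\exp(-x^2/(8\sum_ia_i^2))$.

The second fact gives $\|K\|\le\Lambda^2B$. Since $\|A(q)^{-1}\|\le\beta$, it
follows that $|t(q)|\le\beta|y|\lesssim\sqrt N$, and that $\mathcal E$ is
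Lipschitz in $q\ge0$ uniformly in $N$. If $\gamma_k$ are the coefficients of
$\sigma$ in the orthonormal Hermite basis, then
\begin{equation}
K_{\mu\nu}=\sum_{k\ge1}\gamma_k^2(C_{\mu\nu})^k,\qquad
\sum_{k\ge1}\gamma_k^2\le\Lambda^2,\qquad\gamma_1=\E\sigma'(g).
\label{eq:hermite}
\end{equation}
We call $c_\mu$ the $\mu$-th column of $C$. It satisfies
$|c_\mu|^2=(C^2)_{\mu\mu}\le B$.

\subsection{An exact identity for the partition function at fixed readout}

For $v\in\R^N$ and $z\in\R^P$, let $Z_v(z)=\E_w\,e^{-\beta|z-f|^2/2}$, where only
the hidden weights are averaged. Define
\begin{equation}
G(q,t,z)=-t\cdot z+\tfrac12t^\top A(q)t-\tfrac12\log\det\beta A(q).
\end{equation}
At $z=y$ its minimum over $t$ is attained at $t(q)$ and equals
$-N\mathcal E(q)/2$.

\begin{lemma}\label{lem:fixed}
Assume (H1) and (H2), and let $V\ge1$ satisfy $\varepsilon:=VM/\sqrt N\to0$. The
following bounds hold uniformly over $v$ with $|v|_\infty\le V$ and
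$q:=|v|^2/N\le q_+$.
(i) For all $z$, and all $t$ with $|t|_\infty\le M$ and $|t|\le\beta|y|$, we have
$\log Z_v(z)\le G(q,t,z)+O(\varepsilon N)$, uniformly in $z$ and $t$.
(ii) If $V\le\log N$ and $q\ge q_-$, then
$\log Z_v(y)\ge-N\mathcal E(q)/2-o(N)$.
\end{lemma}

The proof occupies this subsection and the next. Let $W=(W_i)_{i\le N}$ be a
standard Brownian motion in $(\R^{N_0})^N$. Take a control $b=(b_i)_{i\le N}$ and
set $w_i(s)=W_i(s)+\int_0^sb_i$. The smoothed activation
$\sigma_s(x)=\E\sigma(x+\sqrt{1-s}\,g)$ satisfies, for $s<1$,
\begin{equation}
\partial_s\sigma_s=-\tfrac12\sigma_s'',\qquad\sigma_0(0)=0,\qquad
|\sigma_s'|\le\Lambda,\qquad|\sigma_s''|\le\Lambda_s:=\Lambda/\sqrt{1-s}.
\end{equation}
Let $F_s=N^{-1/2}\sum_iv_i\sigma_s(Xw_i(s))$, so that $F_0=0$ and $F_1$ is the
output of the network with hidden weights $w_i(1)$. Because $C_{\mu\mu}=1$,
It\^o's formula gives
\begin{equation}
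\diff F=J(\diff W+b\diff s),\qquad
J=N^{-1/2}\big(v_1D_1X,\dots,v_ND_NX\big),\qquad
D_i=\diag\sigma_s'(Xw_i(s)).
\end{equation}
The covariance rate of $F$ is
\begin{equation}
T=JJ^\top=\sum_ip_iD_iCD_i,\qquad p_i=v_i^2/N,\qquad\|T\|\le q_+\Lambda^2B .
\end{equation}
Let $D_i^0$ and $T^0$ be the same matrices evaluated on the uncontrolled path
$W$, and let $\bar T_s=\E T_s^0$. It\^o's isometry at $b=0$ gives
$\int_0^1\bar T_s\diff s=qK$. Hence
\begin{equation}
A_s=\beta^{-1}\id+\int_s^1\bar T_r\diff r
\end{equation}
decreases from $A_0=A(q)$ to $A_1=\beta^{-1}\id$. The dual martingale is
\begin{equation}
u_s=t-\int_0^sA_r^{-1}J_r\diff W_r .
\label{eq:dual}
\end{equation}

Consider $H_s=u_s\cdot(F_s-z)+\frac12u_s^\top A_su_s$. Its endpoint values are
\begin{equation}
H_0=-t\cdot z+\tfrac12t^\top A(q)t,\qquad
H_1=-\tfrac\beta2|z-F_1|^2+\tfrac\beta2|z-F_1-u_1/\beta|^2,
\end{equation}
and by It\^o's formula its drift is
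\begin{equation}
u\cdot Jb-\tfrac12u^\top\bar Tu-\tfrac12\Tr A_s^{-1}T .
\end{equation}
The stochastic integrals have mean zero, since $J$ and $A_s^{-1}$ are bounded and
$u$, $F$ are square integrable. We now use
$u\cdot Jb-\frac12|b|^2=\frac12u^\top Tu-\frac12|b-J^\top u|^2$ and
$\int_0^1\Tr A_s^{-1}\bar T_s\diff s=\log\det\beta A(q)$. For every control, this
yields
\begin{equation}
\begin{aligned}
\E\left[-\frac\beta2|z-F_1|^2-\frac12\int_0^1|b|^2\diff s\right]
={}&G(q,t,z)+\frac R2\\
&-\frac12\E\int_0^1|b-J^\top u|^2\diff s-\frac\beta2\E|z-F_1-u_1/\beta|^2,
\end{aligned}
\label{eq:identity}
\end{equation}
with the remainder
\begin{equation}
R=\E\int_0^1\left[u^\top(T-\bar T)u-\Tr A_s^{-1}(T-\bar T)\right]\diff s .
\end{equation}
By Eq.~\eqref{eq:BD}, the supremum over $b$ of the left-hand side of
Eq.~\eqref{eq:identity} is $\log Z_v(z)$.

\subsection{Upper and lower bounds at fixed readout}

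\paragraph*{The remainder -}
We need three estimates, valid for every control and every $s<1$.

First, for a unit vector $e$, the continuous martingale $e\cdot(u_s-t)$ has
quadratic variation at most $\beta^2q_+\Lambda^2B$, and is therefore
sub-Gaussian. Taking $e$ along the coordinate axes and along the vectors $c_\mu$,
we get
\begin{equation}
|u_s|\prec\sqrt N,\qquad|u_s|_\infty\prec M,\qquad|C(u_s-t)|_\infty\prec M.
\label{eq:u}
\end{equation}

Second, the matrices $D_i^0$ are independent. Put
$\mathcal T(\Gamma)=\sum_ip_iD_i^0\Gamma D_i^0$, so that $T^0=\mathcal T(C)$. As
$\sum_ip_i^2\le q_+V^2/N$, the matrix Hoeffding inequality and a union bound give
\begin{equation}
\eta:=\max_{\Gamma\in\{C,\,c_1c_1^\top,\dots,\,c_Pc_P^\top\}}
\|\mathcal T(\Gamma)-\E\mathcal T(\Gamma)\|\prec V\sqrt{\frac{\log N}N}
\le\varepsilon .
\label{eq:eta}
\end{equation}

Third, a control moves the matrices $D_i$ only a little. Let
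$\Delta_i=D_i-D_i^0$ and $\Theta^2=\int_0^1|b|^2\diff s$, and let $\|\cdot\|_F$ be
the Frobenius norm. Since
$\|\Delta_i\|_F\le\Lambda_s\sqrt B\,|\int_0^sb_i|$, we have
\begin{equation}
\delta:=\Big(\sum_ip_i\|\Delta_i\|_F^2\Big)^{1/2}
\le\Lambda_s\sqrt B\,\frac{V\Theta}{\sqrt N},\qquad
\sum_ip_i\|\Delta_i\|_F\le\sqrt{q_+}\,\delta .
\label{eq:delta}
\end{equation}

Now write
\begin{equation}
T-\bar T=(T^0-\bar T)+\sum_ip_iD_iC\Delta_i+\sum_ip_i\Delta_iCD_i^0 .
\label{eq:split}
\end{equation}
We have $|\Delta_iu|\le|u|_\infty\|\Delta_i\|_F$, and
$|\Tr\Gamma\Delta_i|\le\sqrt P\,\|\Gamma\|\|\Delta_i\|_F$ for any matrix
$\Gamma$. The absolute value of the integrand of $R$ is thus at most a constant
times
\begin{equation}
\eta\,(|u|^2+N)+\delta\,(|u|\,|u|_\infty+\sqrt N).
\end{equation}
By Eqs.~\eqref{eq:u}--\eqref{eq:delta} and the Cauchy--Schwarz inequality, the
mean of this quantity is
$\lesssim\varepsilon N+\Lambda_s\varepsilon\sqrt N(\E\Theta^2)^{1/2}$. Since
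$\int_0^1\Lambda_s\diff s=2\Lambda$, we conclude that
\begin{equation}
|R|\lesssim\varepsilon\,(N+\E\Theta^2).
\label{eq:R}
\end{equation}

\paragraph*{Proof of Lemma~\ref{lem:fixed}(i) -}
By Eq.~\eqref{eq:u}, $\E\Theta^2\le2\E\int_0^1|b-J^\top u|^2\diff s+O(N)$. For
small $\varepsilon$, the first square in Eq.~\eqref{eq:identity} therefore absorbs
$R/2$ up to $O(\varepsilon N)$. We drop the second square and take the supremum
over $b$. None of the estimates involved $z$. \hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:fixed}(ii) -}
Take $z=y$, $t=t(q)$ and the feedback control $b=J^\top u$. It is well defined:
together with Eq.~\eqref{eq:dual}, it gives a stochastic differential equation for
$(w,u)$ whose coefficients have linear growth and are locally Lipschitz for $s<1$,
and the strong solution extends to $s=1$ because $J$ is bounded. The first square
in Eq.~\eqref{eq:identity} vanishes. Moreover $\Theta\prec\sqrt N$, so
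$R=O(\varepsilon N)$ and $\delta\prec\Lambda_sV$.

It remains to show that the second square is $o(N)$. The process $y-F_s-A_su_s$
starts at zero and its martingale terms cancel, so that
\begin{equation}
y-F_1-u_1/\beta=\int_0^1(\bar T-T)u\diff s .
\label{eq:residual}
\end{equation}
Apply Eq.~\eqref{eq:split} to $u$. The $\mu$-th coordinate of the last term is
$\sum_ip_i(\Delta_i)_{\mu\mu}\,c_\mu^\top D_i^0u$, and the Cauchy--Schwarz
inequality in $i$ gives
\begin{equation}
|(T-\bar T)u|\lesssim\eta|u|+\delta|u|_\infty
+\delta\max_\mu\big[u^\top\mathcal T(c_\mu c_\mu^\top)u\big]^{1/2}.
\label{eq:vector}
\end{equation}
For a deterministic vector $a$, the variable $c_\mu^\top D_1^0a$ has mean
$\gamma_1(Ca)_\mu$ and is a $\Lambda_sB|a|_\infty$-Lipschitz function of
$W_1(s)$. Hence
\begin{equation}
a^\top\big[\E\mathcal T(c_\mu c_\mu^\top)\big]a
\le q\left[\gamma_1^2|Ca|_\infty^2+\Lambda_s^2B^2|a|_\infty^2\right].
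\label{eq:meanT}
\end{equation}
This is an inequality for a deterministic matrix and holds for all $a$, so we may
substitute $a=u_s$.

To bound $Cu_s$, note that
$|K_{\mu\nu}-\gamma_1^2C_{\mu\nu}|\le\Lambda^2C_{\mu\nu}^2$ by
Eq.~\eqref{eq:hermite}, and that $\beta qKt=t(0)-t$. Thus
$\gamma_1^2|Ct|_\infty\le2M/(\beta q_-)+\Lambda^2BM$. Whether or not $\gamma_1$
vanishes, this and Eq.~\eqref{eq:u} give $|\gamma_1|\,|Cu_s|_\infty\prec M$.
Equations~\eqref{eq:eta} and~\eqref{eq:meanT} now show that the maximum in
Eq.~\eqref{eq:vector} is $\prec\Lambda_sM+V^{1/2}(N\log N)^{1/4}$. Therefore
\begin{equation}
|(T-\bar T)u|\prec(1+\Lambda_s^2)\,\varepsilon\sqrt N
+\Lambda_sV^{3/2}(N\log N)^{1/4}.
\end{equation}
As $V\le\log N$, the right-hand side is $o(\sqrt N)$ uniformly on $[0,1-\tau]$,
for each $\tau>0$. On $[1-\tau,1)$ we use $|(T-\bar T)u|\prec\sqrt N$. The $L^2$
norm of Eq.~\eqref{eq:residual} is then at most $o(\sqrt N)+O(\tau\sqrt N)$, and
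$\tau$ is arbitrary. \hfill$\square$

\subsection{Integration over the readout weights: proof of
Theorems~\ref{thm:main} and~\ref{thm:full}}

For Theorem~\ref{thm:full} we choose $V=(\sqrt N/M)^{1/2}$, which satisfies the
assumptions of Theorem~\ref{thm:main}.

\paragraph*{Lower bound -}
Let $V'=\min(V,\log N)$. For small $\tau>0$, consider the event that
$|v|_\infty\le V'$ and $\big||v|^2/N-q_*\big|\le\tau$. Under the law
$\mathcal N(0,q_*\id)$ it has probability $e^{-o(N)}$. Indeed, the first
condition has probability $(1-o(1))^N$, and given the first, the second has
probability tending to one by Chebyshev's inequality. On this event the density
of the prior with respect to $\mathcal N(0,q_*\id)$ is
$\exp[-NI(q_*)/2+O(\tau N)]$. Lemma~\ref{lem:fixed}(ii) and the Lipschitz
continuity of $\mathcal E$ give
$\log Z\ge\log Z^{\le V}\ge-NS_*/2-O(\tau N)-o(N)$. Let $\tau\to0$.

\paragraph*{Upper bound -}
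Write $v=v'+v''$, where $v'$ keeps the entries with $|v_i|\le V$. Split
$f=f'+f''$ accordingly, and put $q=|v'|^2/N$. Since $Z_v\le1$, the Chernoff bound
for $\chi_N^2$ shows that the region $q>q_+$ contributes at most
$e^{-NI(q_+)/2}\le e^{-NS_*/2}$.

For $q\le q_+$, condition on the hidden weights of the units in $v''$ and apply
Lemma~\ref{lem:fixed}(i) to $v'$ with $z=y-f''$. We have
$G(q,t,y-f'')=G(q,t,y)+t\cdot f''$. Gaussian concentration, applied to the
centred variable $t\cdot f''$, gives
\begin{equation}
\log Z_v(y)\le G(q,t,y)+\frac{\Lambda^2B|t|^2}{2N}\,|v''|^2+o(N).
\label{eq:big}
\end{equation}
We take $t=t(q)$ for Theorems~\ref{thm:main} and~\ref{thm:full}(a), and
$t=t(q_*)$ for Theorem~\ref{thm:full}(b). The middle term of Eq.~\eqref{eq:big}
is then at most $\rho|v''|^2/2$. (For Theorem~\ref{thm:main} only $v''=0$ occurs,
and we set $\rho=0$.)

In each case $\tilde{\mathcal E}(q):=-2G(q,t,y)/N$ is uniformly Lipschitz in $q$,
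and $I+\tilde{\mathcal E}\ge S_*$. For $t=t(q)$ this is clear, because
$\tilde{\mathcal E}=\mathcal E$. For $t=t(q_*)$, the function
$I+\tilde{\mathcal E}$ is the sum of $-\log q+N^{-1}\log\det\beta A(q)$ and an
affine function, so its second derivative is at least $(1-P/N)/q^2\ge0$. It lies
below $S$ and touches $S$ at the critical point $q_*$. Hence $q_*$ is its
minimiser, and its minimum is $S_*$.

Divide $[0,q_+]$ into finitely many intervals of length at most $\tau$, with $1$
among the endpoints. Given one of them, let $a>0$ be its endpoint nearest to $1$,
and let $\theta=1-1/a$. The indicator that $q$ lies in this interval is at most
$e^{\theta N(q-a)/2}$. Since $V\to\infty$ and $\theta,\rho<1$,
\begin{equation}
\E\,e^{\theta|v'|^2/2+\rho|v''|^2/2}
=\Big(\E\big[e^{\theta g^2/2};|g|\le V\big]
+\E\big[e^{\rho g^2/2};|g|>V\big]\Big)^N=\big(\sqrt a+o(1)\big)^N .
\end{equation}
The interval thus contributes at most
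$\exp\{-\frac N2[I(a)+\tilde{\mathcal E}(a)]+O(\tau N)+o(N)\}$. Summing over the
intervals and letting $\tau\to0$ proves both upper bounds. The last assertion of
Theorem~\ref{thm:main} follows because $Z^{\le V}/Z$ is the posterior probability
in question. \hfill$\square$

\subsection{The counterexample: proof of Theorem~\ref{thm:false}}

In this subsection the constants do not depend on $\beta\ge1$. Consider the
product measure under which
\begin{equation}
w_1\sim\mathcal N(w_*,\beta^{-1}\id),\qquad
v_1\sim\mathcal N(\sqrt N,\beta^{-1}),\qquad
v_i\sim\mathcal N(0,\beta^{-1})\quad(i\ge2),
\end{equation}
while $w_2,\dots,w_N$ follow the prior. Its relative entropy with respect to the
prior is at most $\frac12(N_0+N)\log\beta+\frac12(|w_*|^2+N)$. Under this measure,
\begin{equation}
\E|y-f|^2=\E|\sigma(Xw_*)-\sigma(Xw_1)|^2
+\frac1{\beta N}\sum_i\E|\sigma(Xw_i)|^2=O(N/\beta),
\end{equation}
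where we used $\E|X(w_1-w_*)|^2=P/\beta$. Jensen's inequality gives
\begin{equation}
\log Z\ge-\tfrac12(N_0+N)\log\beta-O(N).
\label{eq:Zlow}
\end{equation}
On the other hand, let $k=\Lambda^2B\ge\kappa$ and $a=\beta^{-1}+qk$. The
eigenvalues of $A(q)$ lie in $[\kappa a/k,\,a]$. For every $q>0$ we get
\begin{equation}
NS(q)\ge P\left[\log\beta+\log\frac\kappa k+\log a+\frac\kappa a\right]
\ge P\log\beta-O(N),
\label{eq:Slow}
\end{equation}
because $\log a+\kappa/a\ge1+\log\kappa$. Equations~\eqref{eq:Zlow}
and~\eqref{eq:Slow} prove the inequality in the theorem.

\paragraph*{Example (a) -}
Let $P=3m$ and $N_0=2m$, so that $(P-N_0-N)/N\to\alpha_1/3-1>0$. In each of $m$
orthogonal planes, place three unit vectors at mutual angles of $120^\circ$. The
absolute row sums of $C$ equal $2$. By Eq.~\eqref{eq:hermite}, the eigenvalues of
$K$ are
\begin{equation}
\sum_{k\ge1}\gamma_k^2\big[1+2(-\tfrac12)^k\big]\qquad\text{and}\qquad
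\sum_{k\ge1}\gamma_k^2\big[1-(-\tfrac12)^k\big].
\end{equation}
Both are positive, since a non-linear $\sigma$ has $\gamma_k\ne0$ for some
$k\ge2$. Choose $r$ with $\sigma(r)\ne0$, and let the component of $w_*$ in each
plane be $r$ times the first of its three vectors. Then $|w_*|^2=r^2m$, the labels
are bounded, and $|y|^2\ge m\sigma(r)^2$. Proposition~\ref{prop:data}(a) gives
(H1) and (H2).

\paragraph*{Example (b) -}
Take any fixed $w_*$ with $|w_*|^2=N_0$. The labels are i.i.d.\ and sub-Gaussian,
and $|y|^2/P\to\E\sigma(g)^2>0$ in probability. A non-linear Lipschitz function
is not a polynomial, so $\gamma_k\ne0$ for some $k\ge3$. By the Schur product
theorem, $K\succeq\gamma_k^2C^{\circ k}$, where $C^{\circ k}$ is the entrywise
power. With probability tending to one, all off-diagonal entries of $C$ are
$O(\sqrt{\log N/N})$. The off-diagonal absolute row sums of $C^{\circ k}$ then
tend to zero, and $K\succeq\frac12\gamma_k^2\id$.
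Proposition~\ref{prop:data}(b) gives (H1) and (H2). \hfill$\square$

\subsection{Constraints on the training set: proof of
Proposition~\ref{prop:data}}

\paragraph*{Summable overlaps -}
The bound on the row sums gives $\|C\|\le B$. By Eq.~\eqref{eq:hermite}, the
absolute row sums of $K$ are at most $k=\Lambda^2B$. Let
$\vartheta=1/(1+\beta q_+k)$ and $U=\id-\vartheta\beta A(q)$. For $q\le q_+$, the
spectrum of $U$ lies in $[0,1-\vartheta]$ and its absolute row sums are at most
$2$. Hence
\begin{equation}
t(q)=\vartheta\beta\sum_{n\ge0}U^ny,\qquad
|U^ny|_\infty\lesssim\min\big\{2^n,\ (1-\vartheta)^n\sqrt N\big\}.
\end{equation}
Using the first bound while $2^n\le N^{1/4}$ and the second afterwards, we find
$|t(q)|_\infty\lesssim N^{1/2-c}$ for some $c>0$.

\paragraph*{Isotropic inputs -}
With probability tending to one, $\|C\|=O(1)$, $|y|^2=O(N)$ and
$|y|_\infty=O(\sqrt{\log N})$, by standard sub-Gaussian
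estimates~\cite{Vershynin}. Fix $q\le q_+$ and an index $\mu$, and mark with a
prime the quantities computed without example $\mu$. Block inversion gives
\begin{equation}
t_\mu=(A^{-1})_{\mu\mu}\,\big[y^\mu-\varphi(X_\mu)\big],\qquad
\varphi(x)=q\,\E_w\Big[\sigma(w\cdot x)\sum_{\nu\ne\mu}t'_\nu\,
\sigma(w\cdot X_\nu)\Big],
\end{equation}
where $w$ is standard Gaussian and $(A^{-1})_{\mu\mu}\le\beta$. Condition on the
other examples, and suppose that $|y'|^2=O(N)$. By the Cauchy--Schwarz
inequality, $\varphi$ is Lipschitz with constant
$\Lambda q\,(t'^\top K't')^{1/2}\le\Lambda\sqrt{q\beta}\,|y'|\lesssim\sqrt N$.
For $x$ uniform on the sphere, $x\cdot X_\nu$ has mean zero and variance $1/N_0$.
Equation~\eqref{eq:hermite} therefore gives
$|\E_x\varphi(x)|\le q\Lambda^2\sqrt P\,|t'|/N_0\lesssim1$.

The input $X_\mu$ is independent of $\varphi$. On the unit sphere of $\R^{N_0}$,
an $\ell$-Lipschitz function deviates from its mean by more than $r$ with
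probability at most $2e^{-cN_0r^2/\ell^2}$, for an absolute constant
$c>0$~\cite{Vershynin}. As $N\lesssim N_0$, we obtain
$|\varphi(X_\mu)|\lesssim\sqrt{\log N}$ except with probability $N^{-3}$. We take
a union bound over $\mu$ and over $N$ equally spaced values of $q$. The remaining
values are covered because
$|\partial_qt(q)|=|A(q)^{-1}Kt(q)|\lesssim\sqrt N$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Neal} R.~M. Neal, \emph{Bayesian Learning for Neural Networks}
(Springer, New York, 1996).

\bibitem{Lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and
J.~Sohl-Dickstein, Deep neural networks as Gaussian processes, ICLR (2018),
arXiv:1711.00165.

\bibitem{LiSompolinsky} Q.~Li and H.~Sompolinsky, Phys. Rev. X \textbf{11},
031059 (2021).

\bibitem{HaninZlokapa} B.~Hanin and A.~Zlokapa, Proc. Natl. Acad. Sci. U.S.A.
\textbf{120}, e2301345120 (2023).

\bibitem{Bassetti} F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore, and
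P.~Rotondo, J. Mach. Learn. Res. \textbf{26}, 1 (2025), arXiv:2406.03260.

\bibitem{Pacelli} R.~Pacelli, S.~Ariosto, M.~Pastore, F.~Ginelli, M.~Gherardi,
and P.~Rotondo, A statistical mechanics framework for Bayesian deep neural
networks beyond the infinite-width limit, Nat. Mach. Intell. \textbf{5}, 1497
(2023), arXiv:2209.04882.

\bibitem{BM} P.~Breuer and P.~Major, J. Multivariate Anal. \textbf{13}, 425
(1983).

\bibitem{BS} J.-M. Bardet and D.~Surgailis, J. Multivariate Anal. \textbf{114},
457 (2013).

\bibitem{EWA} P.~Baglioni, C.~Keup, V.~Zimbardo, R.~Pacelli, A.~Vezzani,
R.~Burioni, and P.~Rotondo, Kernel renormalization in Bayesian deep neural
networks: the equivalent Wishart ansatz in the proportional regime,
arXiv:2605.29684 (2026).

\bibitem{Camilli1} F.~Camilli, D.~Tieplova, and J.~Barbier, Fundamental limits of
overparametrized shallow neural networks for supervised learning,
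arXiv:2307.05635 (2023).

\bibitem{Camilli2} F.~Camilli, D.~Tieplova, E.~Bergamin, and J.~Barbier,
Information-theoretic reduction of deep neural networks to linear models in the
overparametrized proportional regime, COLT (2025), arXiv:2505.03577.

\bibitem{Cui} H.~Cui, F.~Krzakala, and L.~Zdeborov\'a, Bayes-optimal learning of
deep random networks of extensive-width, ICML (2023), arXiv:2302.00375.

\bibitem{TwoFluid} P.~Baglioni, A.~Corti, M.~Gherardi, A.~Ingrosso, C.~Keup,
R.~Pacelli, and P.~Rotondo, Two-fluid kernel renormalization: condensation of
hidden units in Bayesian neural networks, arXiv:2612.35680 (2026).

\bibitem{vanMeegen} A.~van Meegen and H.~Sompolinsky, Nat. Commun. \textbf{16},
3354 (2025).

\bibitem{Borell} C.~Borell, Diffusion equations and geometric inequalities,
Potential Anal. \textbf{12}, 49 (2000).

\bibitem{BoueDupuis} M.~Bou\'e and P.~Dupuis, A variational representation for
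certain functionals of Brownian motion, Ann. Probab. \textbf{26}, 1641 (1998).

\bibitem{HW} Y.~Hariya and S.~Watanabe, The Bou\'e--Dupuis formula and the
exponential hypercontractivity in the Gaussian space, Electron. Commun. Probab.
\textbf{27} (2022), arXiv:2110.14852.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai, The CLT in high dimensions:
quantitative bounds via martingale embedding, Ann. Probab. \textbf{48}, 2494
(2020), arXiv:1806.09087.

\bibitem{Bismut} J.-M. Bismut, Conjugate convex functions in optimal stochastic
control, J. Math. Anal. Appl. \textbf{44}, 384 (1973).

\bibitem{HuLu} H.~Hu and Y.~M. Lu, IEEE Trans. Inf. Theory \textbf{69}, 1932
(2023).

\bibitem{Watanabe} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning
Theory} (Cambridge University Press, 2009).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities} (Oxford University Press, 2013).

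\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random
matrices, Found. Comput. Math. \textbf{12}, 389 (2012).

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability} (Cambridge
University Press, 2018).

\end{thebibliography}

\end{document}
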